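# A Short Proof of the Central Limit Theorem for Stochastic Gradient Richardson-Romberg Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gradient Richardson-Romberg Langevin Dynamics (SGRRLD) cancels the leading bias of a Langevin sampler by combining two chains with different step sizes. Its main guarantee is a central limit theorem of Durmus, Şimşekli, Moulines, Badeau and Richard, whose proof rests on a seventh-order spatial expansion and several imported limit theorems for weighted empirical measures. In this study, we give a short, self-contained proof made of one telescoping sum and one law of large numbers in $L^1$. It covers all three step-size regimes, every admissible Brownian correlation, and arbitrary dependence between the minibatches of the two chains. The non-asymptotic bounds on the bias and the mean squared error follow from the same sum. We also correct the printed formula for the asymptotic bias and check the correction on a Gaussian model.

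## 1 Introduction

Stochastic Gradient Langevin Dynamics (SGLD) [2] samples approximately from a posterior distribution while reading only part of the data at each iteration. The price is a bias of the order of the step size. Durmus et al. [1] removed this bias to first order by Richardson-Romberg (RR) extrapolation. Their main result [1, Theorem 1, stated in full as Theorem S1] is a central limit theorem (CLT) that improves the rate after $K$ iterations from $K^{-1/3}$ to $K^{-2/5}$.

The proof in [1] follows that of Lemaire, Pagès and Panloup [6] for exact gradients. It expands the solution of a Poisson equation to order seven in space and sorts the result into twelve families of terms. The limits then come from an almost sure ergodic theorem for one chain with several weight sequences [3], an adaptation of such a theorem to the pair of chains, an adaptation of a weighted rate theorem [5, Theorem V.3], and a CLT for martingale arrays. We know of no simpler earlier proof.

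In this paper, we prove the theorem without any of these results. There are three simplifications.

1. We telescope one step-dependent test function, $g-hG$, whose one-step mean is expanded to order three *in time*. The first-order bias becomes deterministic, so extrapolation cancels it exactly and no rate theorem is needed.
2. We put both chains on one continuous clock and prove one ergodic lemma for the pair. Working in $L^1$ makes its proof short. It identifies the variance and, by Fubini's theorem, the bias.
3. On this clock the fluctuation is a Brownian integral, so its normality follows from a time change, with no Lindeberg condition to check.

The three regimes are then read off from one expansion. The variance agrees with [1]. The formula printed there for the bias constant is incorrect, and we prove the theorem with the correct one (see Section 5).

## 2 Preliminaries

### 2.1 Stochastic Gradient Langevin Dynamics

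Let $\pi\propto e^{-U}$ be a probability density on $\mathbb R^d$. The associated Langevin diffusion and its generator are

$$d\vartheta_t=-\nabla U(\vartheta_t)\,dt+\sqrt2\,dB_t,\qquad \mathcal A=-\langle\nabla U,\nabla\rangle+\Delta. \tag{1}$$

Let $\nabla\tilde U$ be a random vector field with law $\mathcal L$ and mean $\nabla U$. An SGLD chain with steps $(h_k)$ is

$$x_k=x_{k-1}-h_k\nabla\tilde U_k(x_{k-1})+\sqrt{2h_k}\,Z_k, \tag{2}$$

where $(\nabla\tilde U_k)$ is i.i.d. with law $\mathcal L$ and independent of the i.i.d. standard Gaussian vectors $(Z_k)$. We write $P_h$ for the transition operator of a step of size $h$.

For a *constant* vector $v$, let $L_v=\langle v,\nabla\rangle+\Delta$. Define

$$\mathcal A_ju(x)=\frac1{j!}\,\mathbb E\Big[(L_v^ju)(x)\big|_{v=-\nabla\tilde U(x)}\Big]. \tag{3}$$

Then $\mathcal A_0$ is the identity, $\mathcal A_1=\mathcal A$, and $\mathcal A_2$ is the operator $\mathcal G^{(2)}$ of [1].

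### 2.2 Richardson-Romberg Extrapolation and Ergodic Averages

Talay and Tubaro [9] expanded the weak error of the Euler scheme in powers of the step, which justifies RR extrapolation for diffusions. Ergodic averages with decreasing steps were analyzed in [4, 5], and for SGLD in [3]. Their extrapolation is treated in [6] and, to any order, in [7], by successive Poisson equations and almost sure weighted ergodic theorems. An abstract single-chain theory is given in [8]. Both [3] and [8] identify limits by the Echeverría-Weiss criterion, which we do not need.

Our devices have precedents. Poisson equations are a standard tool for numerical time averages [4, 10], and $g-hG$ is a perturbed test function in the sense of [11]. Proving invariance by comparison with the limiting dynamics over a fixed time window is the method of Benaïm and Schreiber [12] and of Pagès and Panloup [13, Theorem 2]. Continuity of the solution map for additive noise is used in [3] for the diffusion limit of SGLD. Our passage to weighted averages is Abel summation in integral form. What we add is their combination into a short proof.

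## 3 SGRRLD in Continuous Time

Let $(\gamma_k)_{k\ge1}$ be positive and nonincreasing, and put $\Gamma_K^{(n)}=\sum_{k=1}^K\gamma_{k+1}^n$ and $\Gamma_K=\Gamma_K^{(1)}$. SGRRLD runs two chains (2) from the same point $\theta_0$, with the same law $\mathcal L$. The coarse chain $\theta^{(\gamma)}$ has steps $\gamma_1,\gamma_2,\dots$, and the fine chain $\theta^{(\gamma/2)}$ has steps $\gamma_1/2,\gamma_1/2,\gamma_2/2,\gamma_2/2,\dots$. The estimator of $\pi(f)$ is

$$\hat\pi_K^{\rm R}(f)=\frac1{\Gamma_K}\sum_{k=1}^K\gamma_{k+1}\Big[f(\theta_{2k-1}^{(\gamma/2)})+f(\theta_{2k}^{(\gamma/2)})-f(\theta_k^{(\gamma)})\Big]. \tag{4}$$

For a matrix $\Sigma$ with $\mathrm{Id}-\Sigma^\top\Sigma\succeq0$, the Gaussian inputs are coupled by

$$Z_k^{(\gamma)}=\Sigma^\top\big(Z_{2k-1}^{(\gamma/2)}+Z_{2k}^{(\gamma/2)}\big)/\sqrt2+(\mathrm{Id}-\Sigma^\top\Sigma)^{1/2}\tilde Z_k, \tag{5}$$

where $(\tilde Z_k)$ is a further independent standard Gaussian sequence. The family of all gradient estimators is independent of the Gaussian inputs. The two gradient sequences may depend on each other in any way.

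We realize (5) as follows. Take independent standard Brownian motions $B^{(1)},\tilde B$, and set

$$B^{(2)}=\Sigma^\top B^{(1)}+(\mathrm{Id}-\Sigma^\top\Sigma)^{1/2}\tilde B,\qquad \mathbf B=(B^{(1)},B^{(2)}).$$

The partial sums of the steps of each chain form its time grid. The fine chain uses the normalized increments of $B^{(1)}$ on its grid, and the coarse chain those of $B^{(2)}$.

Let $X_t$ and $Y_t$ be the fine and coarse chains, each held at its value at the last grid time not exceeding $t$, and let $\xi_t=(X_t,Y_t)$. Let $\gamma(t)=\gamma_k$ on the $k$-th coarse cell. For $T=\gamma_1+\Gamma_K$,

$$\int_0^T\gamma(t)^{n-1}dt=\gamma_1^n+\Gamma_K^{(n)}. \tag{6}$$

Let $\mathcal F_t$ be generated by $(\mathbf B_s)_{s\le t}$ and *all* the gradient estimators. Then $\xi$ is adapted, and the increments of $\mathbf B$ after time $t$ are independent of $\mathcal F_t$. We will compare $\xi$ with the duplicated diffusion

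$$dz_t=\beta(z_t)\,dt+\sqrt2\,d\mathbf B_t,\qquad \beta(x,y)=-(\nabla U(x),\nabla U(y)). \tag{7}$$

## 4 Convergence Analysis

Conditions **A1**-**A5** and the complete proofs are in the supplementary document below. The conditions provide a unique invariant law $\Pi$ for (7) and solutions of

$$\mathcal Ag=f-\pi(f),\qquad \mathcal AG=\mathcal A_2g-\pi(\mathcal A_2g). \tag{8}$$

Define

$$\sigma_{\rm R}^2=10\,\pi(\|\nabla g\|^2)-8\int\langle\nabla g(x),\Sigma\nabla g(y)\rangle\,\Pi(dx,dy),\qquad \mu_{\rm R}=\tfrac12\,\pi(\mathcal A_3g-\mathcal A_2G). \tag{9}$$

**Theorem 1.** *Assume **A1**-**A4**, and let $\Gamma_K^{(3)}/\sqrt{\Gamma_K}\to\kappa\in[0,\infty]$ as $K\to\infty$.*

*a) If $\kappa=0$, then $\sqrt{\Gamma_K}\,(\hat\pi_K^{\rm R}(f)-\pi(f))$ converges in law to $\mathcal N(0,\sigma_{\rm R}^2)$.*

*b) If $0<\kappa<\infty$, it converges in law to $\mathcal N(\kappa\mu_{\rm R},\sigma_{\rm R}^2)$.*

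*c) If $\kappa=\infty$, then $(\Gamma_K/\Gamma_K^{(3)})(\hat\pi_K^{\rm R}(f)-\pi(f))\to\mu_{\rm R}$ in probability.*

*Moreover, $\sigma_{\rm R}^2\ge2\pi(\|\nabla g\|^2)$, with equality when $\Sigma=\mathrm{Id}$.*

The proof (Section S2) writes $\Gamma_K(\hat\pi_K^{\rm R}(f)-\pi(f))$ as a Brownian integral, plus an integral of a function of $\xi_t$ against $\gamma(t)^2dt$, plus a negligible remainder. Both main terms are governed by time averages of $\xi$. The choice $\gamma_k\propto k^{-1/5}$ falls under b) and gives the rate $K^{-2/5}$.

Bounding the same terms recovers [1, Theorem 2] (Section S3).

**Theorem 2.** *Assume **A1**, **A2** and **A5**. There is a constant $C$ such that, for every $K\ge1$,*

$$\big|\mathbb E\,\hat\pi_K^{\rm R}(f)-\pi(f)\big|\le C\,\frac{\Gamma_K^{(3)}+1}{\Gamma_K},\qquad \mathbb E\big[(\hat\pi_K^{\rm R}(f)-\pi(f))^2\big]\le C\bigg\{\Big(\frac{\Gamma_K^{(3)}}{\Gamma_K}\Big)^2+\frac1{\Gamma_K}\bigg\}.$$

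## 5 A Gaussian Model

We check the bias constant on an explicit example. Take $d=1$, $U(x)=x^2/2$, $f(x)=x^2$, and $\nabla\tilde U(x)=x\pm s$ with a fair random sign. Then

$$g=-\frac{x^2}2,\quad \mathcal A_2g=-\frac{x^2+s^2}2,\quad G=\frac{x^2}4,\quad \mathcal A_2G=\frac{x^2+s^2}4,\quad \mathcal A_3g=0,$$

so (9) gives $\mu_{\rm R}=-(1+s^2)/8$.

With a small constant step $\gamma$, the chain is an autoregression with stationary second moment $\pi_\gamma(f)=1+(1+s^2)\gamma/(2-\gamma)$. Hence

$$2\pi_{\gamma/2}(f)-\pi_\gamma(f)-\pi(f)=-\frac{1+s^2}8\,\gamma^2+\mathcal O(\gamma^3),$$

in agreement with (9). Formula (S8) of [1] gives $+(1+s^2)/4$ here, because it lacks the extrapolation factor $2\cdot\frac14-1=-\frac12$. In general, its third-order term $\mathcal G^{(3)}g$ must also be replaced by $-\mathcal A_3g$.

## 6 Conclusion

We derived the CLT and the non-asymptotic bounds for SGRRLD from one decomposition. Correcting the test function before summing makes the RR cancellation exact, and an $L^1$ law of large numbers supplies both remaining limits.

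## References

[1] A. Durmus, U. Şimşekli, É. Moulines, R. Badeau, G. Richard. Stochastic gradient Richardson-Romberg Markov chain Monte Carlo. *NIPS* 29, 2016, with supplement.

[2] M. Welling, Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.

[3] Y. W. Teh, A. H. Thiery, S. J. Vollmer. Consistency and fluctuations for stochastic gradient Langevin dynamics. *J. Mach. Learn. Res.* 17, 2016.

[4] D. Lamberton, G. Pagès. Recursive computation of the invariant distribution of a diffusion. *Bernoulli* 8, 2002.

[5] V. Lemaire. *Estimation récursive de la mesure invariante d'un processus de diffusion.* PhD thesis, 2005.

[6] V. Lemaire, G. Pagès, F. Panloup. Invariant measure of duplicated diffusions and application to Richardson-Romberg extrapolation. *Ann. Inst. H. Poincaré Probab. Statist.* 51, 2015.

[7] G. Pagès, F. Panloup. Weighted multilevel Langevin simulation of invariant measures. *Ann. Appl. Probab.* 28, 2018.

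[8] G. Pagès, C. Rey. Discretization of the ergodic functional central limit theorem. arXiv:1801.05710.

[9] D. Talay, L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.* 8, 1990.

[10] J. C. Mattingly, A. M. Stuart, M. V. Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. *SIAM J. Numer. Anal.* 48, 2010.

[11] G. C. Papanicolaou, D. W. Stroock, S. R. S. Varadhan. Martingale approach to some limit theorems. *Duke Turbulence Conference*, 1977.

[12] M. Benaïm, S. J. Schreiber. Ergodic properties of weak asymptotic pseudotrajectories for semiflows. *J. Dynam. Differential Equations* 12, 2000.

[13] G. Pagès, F. Panloup. Approximation of the distribution of a stationary Markov process with application to option pricing. *Bernoulli* 15, 2009.

[14] V. I. Bogachev, N. V. Krylov, M. Röckner, S. V. Shaposhnikov. *Fokker-Planck-Kolmogorov Equations.* AMS, 2015.

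[15] D. Revuz, M. Yor. *Continuous Martingales and Brownian Motion.* 3rd ed., Springer, 1999.

---

# Supplementary Document

## S1 Assumptions

**Notation.** We write $u\in C_V^q$ if $u\in C^q(\mathbb R^d)$ and $u$ and its derivatives up to order $q$ are bounded by $CV^r$ for some $C,r$. The constants $C,r$ may change from line to line. They never depend on the current point, the step $h\le\gamma_1$, or the number of iterations. The norm of $L^p(\mathbb P)$ is $\|\cdot\|_p$.

**A1.** *$\nabla U$ is locally Lipschitz and $\nabla\tilde U$ is almost surely continuous. There are $a,b>0$ and a $C^2$ function $V\ge1$, with bounded Hessian and tending to infinity at infinity, such that*

$$\|\nabla\tilde U\|^2\le V\ \text{ a.s.},\qquad \|\nabla V\|^2+\|\nabla U\|^2\le bV,\qquad \langle\nabla V,\nabla U\rangle\ge aV-b.$$

**A2.** *$f\in C_V^0$, and equations (8) have solutions $g\in C_V^7$ and $G\in C_V^5$.*

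**A3.** *$(\gamma_k)$ is nonincreasing, $\gamma_k\to0$, and $\Gamma_K\to\infty$.*

**A4.** *The diffusion (7) has exactly one invariant probability measure $\Pi$.*

**A5.** *$(\gamma_k)$ is nonincreasing, and $\sup_t\mathbb E[V^p(X_t)+V^p(Y_t)]<\infty$ for every $p>0$.*

These conditions hold in the setting of [1, Theorems S1 and S6]. There, $\nabla\tilde U$ is $C^5$ and $f,g\in C_V^9$. That $\nabla U$ is Lipschitz and that $G\in C_V^5$ exists are asserted just before Theorem S1, in order to define $\Pi$ and $\mu_{\rm R}$; we list them explicitly. We read the printed condition $a\ge0$ as $a>0$, as required by the stability lemma of [3] on which [1] relies.

Besides Itô's formula, the inequalities of Gronwall and Doob, and Prokhorov's theorem, we use two classical facts.

- Under **A1**, $\pi$ is the only invariant probability measure of (1), and it integrates every power of $V$ (see, e.g., [14]). In particular, both marginals of $\Pi$ are $\pi$.
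- A continuous martingale $M$ with $M_0=0$ can be written as $M_t=W_{\langle M\rangle_t}$ for a Brownian motion $W$, possibly on an enlarged space [15, Theorem V.1.7].

By **A1**, $\sqrt V$ is Lipschitz. Thus $V$ grows at most quadratically and $\nabla U$ at most linearly. Moreover, a step $\delta=-h\nabla\tilde U(x)+\sqrt{2h}\,Z$ with $h\le\gamma_1$ satisfies

$$\|\delta\|^2\le2h^2V(x)+4h\|Z\|^2,\qquad \sup_{0\le s\le1}V(x+s\delta)\le CV(x)(1+\|Z\|^2). \tag{S1}$$

These two bounds control every Taylor remainder below.

## S2 Asymptotic Analysis

Put

$$\bar f=f-\pi(f),\qquad c=\pi(\mathcal A_2g),\qquad \psi=\mathcal A_2G-\mathcal A_3g.$$

By **A1**, **A2** and dominated convergence, $\psi\in C_V^0$. We first derive the theorem from three lemmas, which are proved afterwards. Lemma S1 is the telescoping identity, Lemma S2 is the law of large numbers, and Lemma S3 shows that **A1** and **A3** imply **A5**.

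### S2.1 Proof of Theorem 1

**Decomposition.** Let $T=\gamma_1+\Gamma_K$. Comparing coefficients in (4) gives

$$\int_0^T\{2\bar f(X_t)-\bar f(Y_t)\}\,dt-\Gamma_K\big(\hat\pi_K^{\rm R}(f)-\pi(f)\big)=\sum_{k=1}^K(\gamma_k-\gamma_{k+1})\bar f(\theta_{2k-1}^{(\gamma/2)})+\gamma_{K+1}\bar f(\theta_{2K+1}^{(\gamma/2)}).$$

The right side is bounded in $L^2$, since its coefficients are nonnegative and sum to $\gamma_1$.

Apply Lemma S1 to each chain up to time $T$, and subtract the coarse identity from twice the fine one. The terms in $c$ add up to $-2c\int_0^T\frac{\gamma(t)}2dt+c\int_0^T\gamma(t)\,dt=0$. We obtain

$$\Gamma_K\big(\hat\pi_K^{\rm R}(f)-\pi(f)\big)=M_T+\int_0^T\gamma(t)^2\,\Psi(\xi_t)\,dt+N_K+R_K, \tag{S2}$$

where $\Psi(x,y)=\frac12\psi(x)-\psi(y)$,

$$M_T=-2\sqrt2\int_0^T\langle\nabla g(X_t),dB_t^{(1)}\rangle+\sqrt2\int_0^T\langle\nabla g(Y_t),dB_t^{(2)}\rangle,$$

and

$$\mathbb EN_K=0,\qquad \|N_K\|_2^2\le C(1+\Gamma_K^{(2)}),\qquad \|R_K\|_2\le C(1+\Gamma_K^{(7/2)}). \tag{S3}$$

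So far we have used only **A1**, **A2** and **A5**. By **A3**, $\Gamma_K^{(2)}=o(\Gamma_K)$, and $\Gamma_K^{(7/2)}\le\varepsilon\Gamma_K^{(3)}+C_\varepsilon$ for every $\varepsilon>0$. Hence $\|N_K+R_K\|_2=o(\sqrt{\Gamma_K}+\Gamma_K^{(3)})$.

**Bias.** We have $\Pi(\Psi)=-\pi(\psi)/2=\mu_{\rm R}$. By Lemma S2, $S_t=\int_0^t(\Psi(\xi_s)-\mu_{\rm R})\,ds$ satisfies $\|S_t\|_1\le\varepsilon t+C_\varepsilon$ for every $\varepsilon>0$. Since $\gamma(\cdot)$ is nonincreasing, the set $\{t<T:\gamma(t)^2>\lambda\}$ is an interval $[0,T_\lambda)$. Fubini's theorem and (6) give

$$\Big\|\int_0^T\gamma(t)^2(\Psi(\xi_t)-\mu_{\rm R})\,dt\Big\|_1=\Big\|\int_0^{\gamma_1^2}S_{T_\lambda}\,d\lambda\Big\|_1\le\varepsilon(\gamma_1^3+\Gamma_K^{(3)})+C_\varepsilon\gamma_1^2.$$

Therefore (S2) becomes

$$\Gamma_K\big(\hat\pi_K^{\rm R}(f)-\pi(f)\big)=M_T+\mu_{\rm R}\Gamma_K^{(3)}+o\big(\sqrt{\Gamma_K}+\Gamma_K^{(3)}\big)\quad\text{in }L^1. \tag{S4}$$

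**Fluctuation.** $M$ is a continuous $(\mathcal F_t)$-martingale. By Lemma S2,

$$\frac{\langle M\rangle_T}T=\frac1T\int_0^T\Big\{8\|\nabla g(X_t)\|^2+2\|\nabla g(Y_t)\|^2-8\langle\nabla g(X_t),\Sigma\nabla g(Y_t)\rangle\Big\}dt\longrightarrow\sigma_{\rm R}^2\quad\text{in }L^1.$$

Write $M_T=W_{\langle M\rangle_T}$. For each $\varepsilon>0$, with probability tending to one,

$$T^{-1/2}|M_T-W_{\sigma_{\rm R}^2T}|\le\sup_{s\ge0,\ |s-\sigma_{\rm R}^2|\le\varepsilon}T^{-1/2}|W_{sT}-W_{\sigma_{\rm R}^2T}|.$$

By scaling, the law of the right side does not depend on $T$, and it concentrates at $0$ as $\varepsilon\to0$. Since $T/\Gamma_K\to1$, it follows that $M_T/\sqrt{\Gamma_K}$ converges in law to $\mathcal N(0,\sigma_{\rm R}^2)$. Dividing (S4) by $\sqrt{\Gamma_K}$ proves a) and b). Dividing it by $\Gamma_K^{(3)}$ proves c).

**Minimal variance.** The matrix $\Sigma$ has operator norm at most $1$, and $\Pi$ has marginals $\pi$. By Cauchy-Schwarz, the integral in (9) is at most $\pi(\|\nabla g\|^2)$, so $\sigma_{\rm R}^2\ge2\pi(\|\nabla g\|^2)$. If $\Sigma=\mathrm{Id}$, the image of $\pi$ under $x\mapsto(x,x)$ is invariant for (7). It equals $\Pi$ by **A4**, which gives equality. $\square$

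### S2.2 The Three Lemmas

**Lemma S1.** *Assume **A1** and **A2**. Let $(x_k)$ be a chain (2) with nonincreasing steps $h_k\le\gamma_1$ and $\sup_k\mathbb EV^p(x_k)<\infty$ for every $p$. Then, with sums over $1\le k\le n$,*

$$\sum h_k\bar f(x_{k-1})=-c\sum h_k^2+\sum h_k^3\psi(x_{k-1})-\sum\sqrt{2h_k}\,\langle\nabla g(x_{k-1}),Z_k\rangle+N+R,$$

*where $\mathbb EN=0$, $\|N\|_2^2\le C\sum h_k^2$ and $\|R\|_2\le C(1+\sum h_k^{7/2})$.*

*Proof.* Let $u\in C_V^{2m+1}$, and fix $x$ and $v$ with $\|v\|^2\le V(x)$. The process $\zeta_t=x+tv+\sqrt2B_t$ has the constant-coefficient generator $L_v$. By Itô's formula and polynomial growth, $F(t)=\mathbb Eu(\zeta_t)$ has derivatives $F^{(j)}(t)=\mathbb E(L_v^ju)(\zeta_t)$ for $j\le m$.

The mean value theorem for $L_v^mu$ and (S1) give $|F^{(m)}(t)-F^{(m)}(0)|\le C\sqrt t\,V^r(x)$ for $t\le\gamma_1$. Expand $F$ at $0$ and average over $v=-\nabla\tilde U(x)$ to get

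$$P_hu=\sum_{j=0}^mh^j\mathcal A_ju+\mathcal O(h^{m+1/2}V^r).$$

Use this for $g$ with $m=3$ and for $G$ with $m=2$. By (8), the function $u_h=g-hG$ satisfies

$$P_hu_h-u_h=h\bar f+ch^2-h^3\psi+\mathcal O(h^{7/2}V^r). \tag{S5}$$

Now put

$$d_k=u_{h_k}(x_k)-u_{h_k}(x_{k-1}),\qquad \ell_k=\sqrt{2h_k}\,\langle\nabla g(x_{k-1}),Z_k\rangle.$$

Taylor's formula for $g$ with second-order remainder, (S1) and the moment bounds give $\|d_k-\ell_k\|_2\le Ch_k$. Let $\mathbb E_{k-1}$ denote conditioning on the past of this chain alone. Since $\mathbb E_{k-1}\ell_k=0$,

$$(P_{h_k}u_{h_k}-u_{h_k})(x_{k-1})=\mathbb E_{k-1}d_k=d_k-\ell_k+\eta_k,\qquad \eta_k=\mathbb E_{k-1}(d_k-\ell_k)-(d_k-\ell_k). \tag{S6}$$

The $\eta_k$ are martingale differences with $\|\eta_k\|_2\le Ch_k$, so $N=\sum\eta_k$ has the stated properties. Also,

$$\sum_{k=1}^nd_k=u_{h_n}(x_n)-u_{h_1}(x_0)-\sum_{k=1}^{n-1}(h_k-h_{k+1})G(x_k)$$

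is bounded in $L^2$, because the steps are nonincreasing. Insert (S5) into (S6) and sum over $k$, collecting $\sum d_k$ and the errors of (S5) in $R$. $\square$

**Lemma S2.** *Assume **A1**, **A3** and **A4**, and let $\nu_T=T^{-1}\int_0^T\delta_{\xi_s}ds$. If $H$ is continuous and $|H(x,y)|\le C(V(x)+V(y))^r$, then $\nu_T(H)\to\Pi(H)$ in $L^1$ as $T\to\infty$.*

*Proof.* The moment bounds **A5** hold by Lemma S3. Fix $t>0$. For $z\in\mathbb R^{2d}$ and a bounded measurable path $w$ on $[0,t]$, let $\Phi(z,w)$ be the value at time $t$ of the solution of

$$z_u=z+\int_0^u\beta(z_v)\,dv+w_u.$$

The field $\beta$ is locally Lipschitz with linear growth. By Gronwall's inequality, $\Phi$ is Lipschitz on bounded sets, with the uniform norm on paths. In particular, the semigroup $Q_t\varphi(z)=\mathbb E\varphi(\Phi(z,\sqrt2\,\mathbf B))$ of (7) preserves bounded continuous functions.

*Step 1: over a window of length $t$, $\xi$ follows (7).* Define $e$ by

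$$\xi_s=\xi_0+\int_0^s\beta(\xi_v)\,dv+\sqrt2\,\mathbf B_s+e_s,$$

and write $w^s=(w_{s+u}-w_s)_{0\le u\le t}$ for any path $w$. Then $\xi_{s+t}=\Phi(\xi_s,\sqrt2\,\mathbf B^s+e^s)$.

Consider either chain $(x_k)$, with steps $h_k$, grid times $\tau_k$ and Brownian motion $B$. For $u\in[\tau_k,\tau_{k+1})$, its component of $e_u$ is

$$\sum_{j\le k}h_j(\nabla U-\nabla\tilde U_j)(x_{j-1})+\Big[(u-\tau_k)\nabla U(x_k)-\sqrt2\,(B_u-B_{\tau_k})\Big].$$

The squared lengths of the cells meeting $[s,s+t]$ sum to at most $\varepsilon_s=\gamma(s)(t+2\gamma_1)$, which tends to $0$ as $s\to\infty$.

The sum over $j$ is a martingale for the chain's own filtration. By Doob's inequality, its oscillation on $[s,s+t]$ has second moment at most $C\varepsilon_s$. The supremum of the norm of the bracket over a cell of length $h$ has fourth moment at most $Ch^2$, so its supremum over $[s,s+t]$ has fourth moment at most $C\varepsilon_s$.

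Thus $e^s\to0$ uniformly on $[0,t]$, in probability. Since $\xi_s$ and $\mathbf B^s$ are bounded in probability,

$$\xi_{s+t}-\xi_s'\to0\ \text{ in probability},\qquad\text{where }\ \xi_s'=\Phi(\xi_s,\sqrt2\,\mathbf B^s). \tag{S7}$$

*Step 2: $\nu_T$ is nearly invariant.* Let $\varphi$ be bounded and Lipschitz, and write

$$(\varphi-Q_t\varphi)(\xi_s)=[\varphi(\xi_s)-\varphi(\xi_{s+t})]+[\varphi(\xi_{s+t})-\varphi(\xi_s')]+D_s,\qquad D_s=\varphi(\xi_s')-Q_t\varphi(\xi_s).$$

Average over $s\in[0,T]$. The first bracket contributes $\mathcal O(t/T)$, and the second contributes $o(1)$ in $L^1$ by (S7). The variable $D_s$ is bounded, $\mathcal F_{s+t}$-measurable and centered given $\mathcal F_s$. Hence $\mathbb E[D_sD_{s'}]=0$ for $|s-s'|\ge t$, and the average of $D_s$ has second moment $\mathcal O(t/T)$. Therefore

$$\mathbb E|\nu_T(\varphi-Q_t\varphi)|\to0. \tag{S8}$$

*Step 3: conclusion.* For arbitrary events $E_T$, consider the deterministic measures $m_T=\mathbb E[\mathbf 1_{E_T}\nu_T]$. They have mass at most $1$, and their integrals of each power of $V(x)+V(y)$ are bounded in $T$. By Prokhorov's theorem and uniform integrability, every sequence $T\to\infty$ has a subsequence along which $m_T$ converges weakly to some $m$, with $H$ integrable for $m$ and $m_T(H)\to m(H)$.

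By (S8), $m(Q_t\varphi)=m(\varphi)$ for all $t$ and $\varphi$, so **A4** gives $m=m(1)\Pi$. Taking $E_T$ to be the whole space shows that $H$ is $\Pi$-integrable. For any choice of events, we conclude that

$$\mathbb E\big[\mathbf 1_{E_T}(\nu_T(H)-\Pi(H))\big]=m_T(H)-m_T(1)\Pi(H)\to0.$$

Apply this to $E_T=\{\nu_T(H)>\Pi(H)\}$ and to its complement, and subtract. $\square$

The last lemma is the usual Lyapunov estimate [3, 4], whose proof we include.

**Lemma S3.** *Conditions **A1** and **A3** imply **A5**.*

*Proof.* It suffices to take $p\ge2$. By **A1**, $\|D^2(V^p)\|\le CV^{p-1}$. Taylor's formula and (S1) give, for all $h$ below some $h_*\le1/a$,

$$P_hV^p\le V^p-hpV^{p-1}(aV-b)+CV^{p-1}(h^2V+h)\le(1-ah)V^p+C'h.$$

For either chain, choose $k_0$ after which all steps are below $h_*$. By (S1), $\mathbb EV^p(x_k)<\infty$ for $k\le k_0$. By induction, $\mathbb EV^p(x_k)\le\max\{\mathbb EV^p(x_{k_0}),C'/a\}$ for $k\ge k_0$. $\square$

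## S3 Non-asymptotic Analysis

*Proof of Theorem 2.* Relations (S2) and (S3) hold under **A1**, **A2** and **A5**. We have $\Gamma_K^{(2)}\le\gamma_1\Gamma_K$ and $\Gamma_K^{(7/2)}\le\sqrt{\gamma_1}\,\Gamma_K^{(3)}$.

The variable $M_T+N_K$ is centered. By Itô's isometry and (S3), its second moment is at most $C(1+\Gamma_K)$. By **A5**, (6) and (S3), the other two terms of (S2) have $L^2$ norm at most $C(1+\Gamma_K^{(3)})$.

Dividing by $\Gamma_K$ gives the bias bound, and also the mean squared error bound when $\Gamma_K\ge1$. When $\Gamma_K<1$, the latter follows from $\|\hat\pi_K^{\rm R}(f)\|_2\le C$, which is immediate from (4) and **A5**. $\square$
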